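\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Sharp compactness for control problems with uncertainty]{Sharp Compactness Estimates and Exact Reachability for Control Problems with Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

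\begin{abstract}
We determine how far the compactness of the set of trajectories of an average optimal control problem can be quantified. The dynamics are nonlinear, Lipschitz in the state and H\"older in a bounded finite-dimensional control, and their velocity sets are convex in $L^2$. Suppose that they are $\beta$-H\"older in time, with $\beta=0$ meaning measurable. Suppose also that the data are Lipschitz, after integration in time, in a $d$-dimensional parameter, with $d=\infty$ meaning no such assumption. We prove that the reachable set has metric entropy $O(\eps^{-p})$ in $L^2$, where $p=2/(1+\beta+\max\{\beta,1/d\})$, and that this order is attained in the worst case. It ranges from $\eps^{-2}$ for measurable dynamics to $\eps^{-2/3}$ for autonomous ones. We also find the exact worst-case order for the set of trajectories. On a $D$-dimensional cube of parameters, with $d\in\{D,\infty\}$, we construct one system that reaches exactly a ball of $C^s$ targets for every $s>D/p$, and we show that no system of the class does so for $s<D/p$.
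\end{abstract}

\maketitle

\section{Introduction}

This article concerns the size of the set of states that a system with an uncertain parameter can reach when one control must serve all values of the parameter. Such systems, also called {\em ensembles}, are the constraint in the {\em average} or {\em Riemann--Stieltjes} optimal control problem, where one minimizes $\int_\Omega g(x(T,\omega),\omega)\,d\mu(\omega)$ subject to
\begin{equation}\label{dyn}
\begin{cases}
\dot x(t,\omega)=f(t,x(t,\omega),u(t),\omega), & \text{a.e. } t\in[0,T],\ \omega\in\Omega,\\
x(0,\omega)=\varphi(\omega), & \omega\in\Omega,\\
u(t)\in U(t), & \text{a.e. } t\in[0,T].
\end{cases}
\end{equation}
Aronna, Palladino and Sierra \cite{APS} treat \eqref{dyn} as an evolution equation in $X=L^2(\mu,\Omega;\R^n)$, with $f$ only measurable in time. Their existence theorem and their Hamilton--Jacobi analysis rest on \cite[Theorem 3.6]{APS}. It says that the set $S$ of trajectories is compact in $C([0,T];X)$, and hence that each reachable set $\cX(t)$ is compact in $X$. The hypotheses are convexity of the velocity sets in $X$ and a time-integrated modulus of continuity in $\omega$, which allows the use of a Rellich--Kondrachov type criterion.

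Our purpose is to find the strongest quantitative form of this theorem. We measure compactness by the metric entropy $\cH(\cdot,\eps)$, the logarithm of the number of sets of diameter $\eps$ in a smallest cover. For Lipschitz data on $\Omega=[0,1]^d$, regularity in $\omega$ alone gives $\cH(\cX(t),\eps)=O(\eps^{-d})$. This cannot be improved if $f$ is merely continuous in $u$ (Proposition \ref{necessity}). With any H\"older continuity in $u$, however, the exponent stays bounded as $d$ grows.

More precisely, let $\beta\in[0,1]$ be the H\"older exponent of $f$ in time, and put
\begin{equation}\label{exponents}
\kappa:=\frac{\beta+\max\{\beta,1/d\}}{2}\in[0,1],\qquad p:=\frac{2}{1+2\kappa}\in\Big[\frac23,2\Big].
\end{equation}
Under the hypotheses of Subsection \ref{notation}, the worst-case entropy of $\cX(t)$ has exactly the order $\eps^{-p}$. That of $S$ has the order $\eps^{-\max\{1,p\}}$, with one additional logarithm when $(\beta,d)=(0,1)$. These are Theorems \ref{upper} and \ref{lower}. On $\Omega=[0,1]^D$, the number $D/p$ is the threshold of H\"older smoothness above which a whole ball of targets can be reached exactly (Theorem \ref{threshold}). The main cases are as follows.
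\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llccc}
\hline
time dependence & parameter & $\cX(t)$ & $S$ & threshold\\
\hline
measurable & $d=\infty$ & $\eps^{-2}$ & $\eps^{-2}$ & $D/2$\\
measurable & $2\le d<\infty$ & $\eps^{-2d/(d+1)}$ & $\eps^{-2d/(d+1)}$ & $(d+1)/2$\\
measurable & $d=1$ & $\eps^{-1}$ & $\eps^{-1}\log(1/\eps)$ & $1$\\
Lipschitz, or none & any $d$ & $\eps^{-2/3}$ & $\eps^{-1}$ & $3D/2$\\
\hline
\end{tabular}
\end{center}
``Worst case'' means that the system attaining the lower bound may depend on $\eps$, while the constants in the hypotheses do not. One fixed system attains $\eps^{-p}$ up to a power of $\log(1/\eps)$. We do not decide reachability at the threshold itself.

Compactness has long been used as an obstruction to exact controllability \cite{BMS}. Shirikyan \cite{Shirikyan} made the obstruction quantitative by comparing entropies, and the same method is used in \cite{NN}. There the reachable set is viewed as a Lipschitz or H\"older image of the primitives of the controls. This cannot give a bound below $\eps^{-1}$, and it is not available for vector fields that are only measurable in time. For ensembles, Melnikov and Milz \cite{MM} obtain entropy $O(\eps^{-1})$ for a set of controls containing the critical points of a regularized autonomous control-affine problem. See also \cite{AMS} for the use of compact sets of controls in sample average approximation.

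When $f$ is linear in $u$ and independent of the state, $\cX(T)$ is the image of a ball under an integral operator. Exponents of the type \eqref{exponents} are classical for operators with H\"older kernels \cite{CHK}, and $2d/(d+1)$ is also the entropy exponent for convex combinations of indicators of half-spaces \cite{SX}. We know of no earlier sharp result for nonlinear ensembles. Our theorems show that, throughout the range \eqref{exponents}, a Lipschitz nonlinearity costs only a constant factor in the worst case.

The main difficulty occurs when $p<1$. The trajectories of $\dot x=u$ already have entropy $\eps^{-1}$, so the endpoint must be located more accurately than the path that drives it. We therefore split $S$ into pieces whose sections have small {\em Gaussian width}, in place of small diameter. Convexity and Talagrand's majorizing measure theorem show that such splittings pass through the Picard iteration, and Sudakov's inequality is applied only at the final time. A related propagation of Rademacher complexity along flows, without splitting, appears in \cite{EMW}. For the linear estimates we adapt the small ball method of Kuelbs and Li \cite{KL} and the error feedback of sigma-delta quantization \cite{DD}.

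Section \ref{sec.reduction} reduces the problem to systems frozen along a trajectory. Section \ref{sec.upper} proves the upper bounds. Section \ref{sec.lower} contains the lower bounds, the reachability threshold and two examples on the role of the hypotheses. The appendices collect the results that we quote and the proofs of two auxiliary lemmas.

\subsection{Notation, standing hypotheses and definitions}\label{notation}

As in \cite{APS}, we denote by {\bf (H)} the following conditions.
\begin{itemize}
\item[(i)] $(\Omega,d_\Omega)$ is a compact metric space with a Borel probability measure $\mu$, and $\varphi\in X$.
\item[(ii)] $U$ is upper semi-continuous, and its values are nonempty compact subsets of a compact set ${\bf U}\subset\R^m$.
\item[(iii)] $f$ is measurable in $t$ and continuous in $(x,u,\omega)$. It is $k$-Lipschitz in $x$, and $|f(t,x,u,\omega)|\le c(1+|x|)$.
\end{itemize}
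After changing $f$ on a null set of times, we may assume that all pointwise hypotheses hold for every $t$. We write $\|\cdot\|$ for the norm of $X$. For $\psi\in X$ we set $f(t,\psi,u):=f(t,\psi(\cdot),u,\cdot)\in X$ and $F(t,\psi):=f(t,\psi,U(t))$. The next two hypotheses are the convexity condition of \cite{APS} and H\"older continuity in the control.
\begin{itemize}
\item[{\bf (C)}] $F(t,\psi)$ is convex for all $(t,\psi)\in[0,T]\times X$.
\item[${\bf (H}_u{\bf )}$] For some $\alpha\in(0,1]$ and all $u,u'\in{\bf U}$,
\[
|f(t,x,u,\omega)-f(t,x,u',\omega)|\le L(1+|x|)|u-u'|^\alpha .
\]
\end{itemize}
Regularity in time and in the parameter is described by $\beta\in[0,1]$ and $d\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{itemize}
\item[${\bf (T}_\beta{\bf )}$] If $\beta=0$, nothing is required. If $\beta>0$, then $U(t)\equiv{\bf U}$ and, for $u\in{\bf U}$,
\[
|f(t,x,u,\omega)-f(t',x,u,\omega)|\le L(1+|x|)|t-t'|^\beta .
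\]
\item[${\bf (P}_d{\bf )}$] If $d=\infty$, nothing is required. If $d<\infty$, then for each $r\in(0,1]$ the space $\Omega$ is covered by at most $Lr^{-d}$ sets of diameter at most $r$. Moreover, $\varphi$ is $L$-Lipschitz, $|\varphi|\le L$, and
\begin{equation}\label{modulus}
\int_0^T\sup_{x\in\R^n,\ u\in U(t)}\frac{|f(t,x,u,\omega)-f(t,x,u,\omega')|}{1+|x|}\,dt\le L\,d_\Omega(\omega,\omega').
\end{equation}
\end{itemize}
Inequality \eqref{modulus} follows from condition (16) of \cite{APS} with a linear modulus, which is the case considered in \cite[Remark 3.4]{APS}. That condition, as printed, compares $f$ at two unrelated states. We need it only at equal states.

Let $\Uad$ be the set of measurable controls with $u(t)\in U(t)$ a.e., and let $x_u$ solve \eqref{dyn}. For a set $A\subset C([0,T];X)$ we write $A(t):=\{z(t):z\in A\}$. Thus
\[
S:=\{x_u:u\in\Uad\},\qquad \cX(t):=S(t).
\]
In Sections \ref{sec.reduction} and \ref{sec.upper}, the letter $C$ denotes constants that depend only on $T$, $n$, $m$, $c$, $k$, $L$, $\alpha$, $\beta$, $d$ and $\|\varphi\|$, unless stated otherwise. By Gr\"onwall's lemma, each $y\in S$ is bounded by $C$ and is $C$-Lipschitz from $[0,T]$ to $X$. Under ${\bf (P}_d{\bf )}$ with $d<\infty$, the function $y(t,\omega)$ is also bounded by $C$ and is $C$-Lipschitz in $(t,\omega)$.

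\begin{definition}[Entropy and width]
For a subset $A$ of a normed space, $\cH(A,\eps)$ is the logarithm of the least number of sets of diameter at most $\eps$ that cover $A$. Let $\mathsf G$ be the centered Gaussian process on $X$ with $\E\,\mathsf G(v)\mathsf G(v')=\langle v,v'\rangle$. The {\em Gaussian width} of $A\subset X$ is
\[
w(A):=\sup\Big\{\E\max_{v\in A'}\mathsf G(v):\ A'\subset A\text{ finite and nonempty}\Big\}.
\]
For $A\subset C([0,T];X)$ we put $w_\infty(A):=\sup_t w(A(t))$. We define $\cH_w(A,\eps)$ like $\cH(A,\eps)$, with $w_\infty$ in place of the diameter.
\end{definition}

The width is invariant under translations, is subadditive for sums of sets, and does not increase under orthogonal projections. Furthermore,
\begin{equation}\label{ballwidth}
w(A)\le\rho\sqrt M\quad\text{if $A$ lies in a ball of radius $\rho$ of an $M$-dimensional subspace.}
\end{equation}

\section{Reduction to Frozen Systems}\label{sec.reduction}

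In this section we assume {\bf (H)}, {\bf (C)} and ${\bf (H}_u{\bf )}$. We show that covering estimates for $S$ follow from covering estimates for the sets
\[
Y_y:=\Big\{t\mapsto\int_0^t f(\sigma,y(\sigma),u(\sigma))\,d\sigma:\ u\in\Uad\Big\},\qquad y\in S,
\]
in which the state is frozen along $y$. The first observation is that convexity in $X$ is a rigid property.

\begin{lemma}\label{dimension}
For all $(t,\psi)$, the space $\spn F(t,\psi)$ has dimension at most $\ell:=\lfloor m/\alpha\rfloor+1$.
\end{lemma}
\begin{proof}
The set $F(t,\psi)$ is an $\alpha$-H\"older image of a bounded subset of $\R^m$, so it is covered by $O(r^{-m/\alpha})$ balls of radius $r$. A convex set of affine dimension at least $j$ contains a nondegenerate $j$-simplex, which needs at least a constant times $r^{-j}$ such balls. Hence the affine dimension is at most $m/\alpha$.
\end{proof}

\begin{lemma}\label{integral}
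Let $v_1,\dots,v_q\in L^1(0,t;X)$, and suppose that $w(\{v_i(\sigma)\}_i)\le\rho(\sigma)$ a.e., with $\rho$ integrable. Then $w(\{\int_0^tv_i\}_i)\le\int_0^t\rho$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the span of the integrals, and let $\gamma$ be a standard Gaussian vector in that span. Then
\[
\E\max_i\Big\langle\gamma,\int_0^tv_i\Big\rangle\le\int_0^t\E\max_i\langle\gamma,v_i(\sigma)\rangle\,d\sigma=\int_0^tw(\{Pv_i(\sigma)\}_i)\,d\sigma\le\int_0^t\rho .\qedhere
\]
\end{proof}

Since $w$ is defined through finite subsets, Lemma \ref{integral} applies to arbitrary families. Together with Lemma \ref{dimension} and \eqref{ballwidth}, it gives
\begin{equation}\label{Ybounded}
\diam Y_y+w_\infty(Y_y)\le C\qquad\text{for all }y\in S.
\end{equation}
The next lemma plays the role of the Lipschitz condition when sets are measured by their width.

\begin{lemma}\label{widthLip}
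There is a constant $K\ge 2k$, depending only on $k$ and $\ell$, such that for all $t$, all $A\subset X$ and all $y\in A$,
\[
w\big(\{f(t,x,u)-f(t,y,u):x\in A,\ u\in U(t)\}\big)\le K\,w(A).
\]
\end{lemma}
\begin{proof}
We may assume that $A$ is finite and replace $U(t)$ by a finite subset $U'$. Put
\[
\xi_x:=\max_{u\in U'}\mathsf G\big(f(t,x,u)-f(t,y,u)\big),
\]
so that $\xi_y=0$. Given $x,x'\in A$, the vectors $f(t,x,u)-f(t,x',u)$ have norm at most $k\|x-x'\|$. By Lemma \ref{dimension} they lie in a subspace of dimension at most $2\ell$. On this subspace $\mathsf G$ is the scalar product with a standard Gaussian vector $\gamma$. Consequently $|\xi_x-\xi_{x'}|\le k\|x-x'\|\,\|\gamma\|$, and
\[
\Prob\big(|\xi_x-\xi_{x'}|>\lambda\|x-x'\|\big)\le2\exp\big(-\lambda^2/(C k^2\ell)\big)
\]
with an absolute constant $C$. Theorem \ref{gauss}(b) now bounds $\E\max_x\xi_x$ by a multiple of $k\sqrt\ell\,w(A)$.
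\end{proof}

\begin{proposition}[Reduction]\label{reduction}
We have $w_\infty(S)\le C$. Moreover, let $\cH_*$ stand for $\cH$ or for $\cH_w$, and let $h(\eps)$ be either $\eps^{-a}$ with $a>0$ or $\eps^{-1}\log(2+1/\eps)$. If
\[
\cH_*(Y_y,\eps)\le A_0\,h(\eps)\qquad\text{for all }y\in S,\ \eps>0,
\]
then $\cH_*(S,\eps)\le CA_0\,h(\eps)$ for all $\eps>0$, where $C$ may also depend on $a$.
\end{proposition}
\begin{proof}
For subsets of $X$, let $\mathsf s$ denote the diameter in the first case and the width in the second. For $\cA\subset\Uad$ define
\[
|\cA|_*:=\sup_te^{-4Kt}\,\mathsf s(\{x_u(t):u\in\cA\}),
\]
and let $Y_y[\cA]$ be the part of $Y_y$ generated by the controls in $\cA$. Take $\cA'\subset\cA$, and let $y$ be the trajectory of some control in $\cA$. We have
\[
x_u(t)=\varphi+\int_0^tf(\sigma,y,u)\,d\sigma+\int_0^t\big[f(\sigma,x_u,u)-f(\sigma,y,u)\big]\,d\sigma .
\]
As $u$ ranges over $\cA'$, the last integral ranges over a set of size at most $K\int_0^te^{4K\sigma}|\cA|_*\,d\sigma$. For the diameter this follows from $K\ge2k$. For the width it follows from Lemmas \ref{integral} and \ref{widthLip}. Therefore
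\begin{equation}\label{contraction}
|\cA'|_*\le\sup_t\mathsf s\big(Y_y[\cA'](t)\big)+\tfrac14|\cA|_* .
\end{equation}
First let $\cA'=\cA$ be finite, so that $|\cA|_*<\infty$. By \eqref{Ybounded} we get $|\cA|_*\le C$. Taking the supremum over finite sets gives $|\Uad|_*\le C$, which proves the first assertion.

Next, suppose that $|\cA|_*\le4\eps$. The hypothesis splits $\cA$ into at most $e^{A_0h(\eps)}$ parts $\cA'$ for which the first term on the right of \eqref{contraction} is at most $\eps$. Each part then has $|\cA'|_*\le2\eps$. Start from $\Uad$ and apply this step at the scales $2^J\eps,\dots,2\eps,\eps$, with $J$ large. We obtain
\[
\cH_*(S,2e^{4KT}\eps)\le A_0\sum_{j\ge0}h(2^j\eps)\le CA_0\,h(\eps).
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\section{Entropy of Trajectories and Reachable Sets}\label{sec.upper}

We now estimate the sets $Y_y$ and deduce the upper bounds. All five hypotheses of Subsection \ref{notation} are in force. Fix $y\in S$ and write
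\[
v(t,u):=f(t,y(t),u),\qquad K_t:=v(t,U(t)).
\]
We have $\|v\|\le C$ and, if $\beta>0$,
\begin{equation}\label{vHolder}
\|v(t,u)-v(t',u)\|\le C|t-t'|^\beta .
\end{equation}
When $d<\infty$, both bounds also hold in the supremum norm on $\Omega$.

\subsection{Approximation of the velocity sets}

The multifunction $U$ has a Castaing representation: there are measurable selections $u_i$ such that $\{u_i(t)\}_i$ is dense in $U(t)$ for every $t$. In particular, the suprema over $K_t$ below are measurable in $t$.

\begin{lemma}\label{subspace}
For each integer $N\ge1$ there is a subspace $E\subset X$ with $\dim E\le CN$ and
\[
\int_0^T\sup_{v\in K_t}\dist(v,E)^2\,dt\le CN^{-2\kappa}.
\]
\end{lemma}
\begin{proof}
If $\kappa=0$, take $E=\{0\}$. Otherwise divide $[0,T]$ into $N$ equal intervals $I_l$. If $\beta\ge1/d$, then $\kappa=\beta>0$. In this case choose any $t_l\in I_l$, put $E=\sum_l\spn K_{t_l}$, and use \eqref{vHolder}.

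Suppose now that $\beta<1/d$, so that $d<\infty$ and $2\kappa=\beta+1/d$. Partition $\Omega$ into at most $LN$ Borel cells of diameter at most $N^{-1/d}$. Let $Q$ be the operator of averaging over the cells $R$ of positive measure. Its rank is at most $nLN$. Define
\[
e(t):=\sup_{v\in K_t}\|(I-Q)v\|_{L^1}\le\sum_R\frac1{\mu(R)}\iint_{R\times R}\sup_{u\in U(t)}|v(t,u)(\omega)-v(t,u)(\omega')|\,d\mu\,d\mu .
\]
By \eqref{modulus} and the Lipschitz continuity of $y$ in $\omega$, we have $\int_0^Te\le CN^{-1/d}$.

If $\beta=0$, let $E$ be the range of $Q$ and use $\|z\|^2\le\|z\|_{L^\infty}\|z\|_{L^1}$. If $\beta>0$, choose $t_l\in I_l$ such that $e(t_l)$ is at most the mean of $e$ over $I_l$. Let $E$ be the sum of the range of $Q$ and the spaces $\spn K_{t_l}$. For $t\in I_l$, the function
\[
z:=(I-Q)\big(v(t,u)-v(t_l,u)\big)
\]
differs from $v(t,u)$ by an element of $E$. It satisfies $\|z\|_{L^\infty}\le CN^{-\beta}$ and $\|z\|_{L^1}\le e(t)+e(t_l)$. Multiplying these bounds and integrating in $t$ gives the result.
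\end{proof}

For a square-integrable family of linear maps $B(t):\R^\ell\to X$, set
\[
Y^B:=\Big\{t\mapsto\int_0^tB(\sigma)a(\sigma)\,d\sigma:\ a\text{ measurable},\ |a|\le1\Big\}.
\]
We write $\|B(t)\|_2$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{factor}
There is a measurable $B$ whose nonzero columns belong to $K_t$ and span $\spn K_t$, and such that $Y_y\subset2\sqrt\ell\,Y^B$.
\end{lemma}
\begin{proof}
The Gram determinants of the vectors $v(t,u_i(t))$ are measurable, and hence so is $j(t):=\dim\spn K_t\le\ell$. Enumerate the $j(t)$-tuples of these vectors. Take the first one whose parallelepiped has at least half of the supremal volume, and complete it with zero columns to form $B(t)$. By Cramer's rule, the coordinates of any element of $K_t$ in this basis are bounded by $2$. The coordinates of $v(t,u(t))$ are measurable in $t$.
\end{proof}

By Lemma \ref{subspace}, this $B$ satisfies the following condition with $A_1\le C$:
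\begin{equation}\label{Bcond}
\begin{gathered}
\int_0^T\|B\|_2^2\le A_1,\quad\text{and for each $N\ge1$ there is an orthogonal projection $P$}\\
\text{of rank at most $A_1N$ with}\quad\int_0^T\|(I-P)B\|_2^2\le A_1N^{-2\kappa}.
\end{gathered}
\end{equation}

\subsection{Covering the frozen systems}

Let $W$ be a standard Brownian motion in $\R^\ell$. We use the following small ball estimate, which is proved in Appendix \ref{app.lemmas}.

\begin{lemma}\label{smallball}
Suppose that all the maps $B(t)$ take values in one space of dimension at most $M$, where $M\ge1$, and that $\int_0^T\|B\|_2^2\le V$. Then, with an absolute constant $C$,
\[
\Prob\Big(\sup_t\Big\|\int_0^tB\,dW\Big\|\le\delta\Big)\ge\exp\big(-CM(1+V/\delta^2)\big)\qquad\text{for all }\delta>0 .
\]
\end{lemma}

\begin{proposition}\label{linear}
Let $B$ satisfy \eqref{Bcond} for some $\kappa\in[0,1]$, and let $N=2^J$ with $J\ge1$. The following hold, with constants depending only on $A_1,\kappa,\ell$ and $T$.
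\begin{itemize}
\item[i)] $Y^B$ is covered by $e^{CN}$ sets of diameter at most $CN^{-1}\sum_{j=0}^J2^{j(1/2-\kappa)}$.
\item[ii)] If $\kappa<1$, then $Y^B$ is covered by $e^{CN}$ sets $A$ with $w_\infty(A)\le CN^{-\kappa}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $P_j$ be the orthogonal projection onto the sum of the ranges given by \eqref{Bcond} for $1,2,4,\dots,2^j$, and let $P_{-1}=0$. Put $D_j:=P_j-P_{j-1}$ for $0\le j\le J$, and $D_{J+1}:=I-P_J$. These projections are mutually orthogonal and sum to $I$. They satisfy
\[
\operatorname{rank}D_j\le C2^j\quad(j\le J),\qquad\int_0^T\|D_jB\|_2^2\le C2^{-2\kappa j}\quad(j\le J+1).
\]
Let $\theta_0,\dots,\theta_J$ be positive numbers with sum $1$. Define
\[
\delta_j^2:=\frac{2^{j(1-2\kappa)}}{N\theta_j}\quad(j\le J),\qquad\delta_{J+1}:=C_1N^{-\kappa},
\]
and consider the closed symmetric convex set
\[
\cK:=\big\{z\in C([0,T];X):\ \sup_t\|D_jz(t)\|\le\delta_j\text{ for all }j\le J+1\big\}.
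\]
Let $Z(t):=\int_0^tB\,dW$. For $j\le J$, Lemma \ref{smallball} shows that $Z$ satisfies the $j$-th constraint with probability at least $\exp(-C(2^j+N\theta_j))$. If $C_1$ is large, Doob's inequality shows that it satisfies the last one with probability at least $1/2$. The correlation inequality, Theorem \ref{gauss}(d), gives $\Prob(Z\in\cK)\ge e^{-CN}$.

Each $z\in Y^B$ has Cameron--Martin norm at most $\sqrt T$ for the law of $Z$. By Theorem \ref{gauss}(c),
\[
\Prob\big(Z\in\sqrt Nz+\cK\big)\ge e^{-CN}.
\]
Thus a maximal family of points $z_i\in Y^B$ for which the sets $\sqrt Nz_i+\cK$ are disjoint has at most $e^{CN}$ members. By maximality, the sets
\[
A_i':=Y^B\cap\big(z_i+2N^{-1/2}\cK\big)
\]
cover $Y^B$.

Orthogonality of the $D_j$ yields
\[
(\diam A_i')^2\le\frac{16}N\sum_{j\le J+1}\delta_j^2\le\frac C{N^2}\sum_{j\le J}\frac{2^{j(1-2\kappa)}}{\theta_j},
\]
where we used $\delta_{J+1}\le C_1\delta_J$. Taking $\theta_j$ proportional to $2^{j(1/2-\kappa)}$ proves i).

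For the width, apply \eqref{ballwidth} to $D_jA_i'(t)$ for $j\le J$. By Lemma \ref{integral}, the remaining component satisfies
\[
w(D_{J+1}Y^B(t))\le\sqrt\ell\int_0^T\|D_{J+1}B\|_2\le CN^{-\kappa}.
\]
Hence
\[
w_\infty(A_i')\le\frac CN\sum_{j\le J}2^{j(1-\kappa)}\theta_j^{-1/2}+CN^{-\kappa}.
\]
Taking $\theta_j$ proportional to $2^{j(1-\kappa)}$ proves ii).
\end{proof}

This argument loses logarithms at $\kappa=1/2$ and at $\kappa=1$. When these values come from regularity in time, the loss is avoided by passing each rounding error on to the next time step.

\begin{proposition}\label{feedback}
Let $\beta>0$ and $N=2^J$ with $J\ge1$. Then $Y_y$ is covered by $e^{CN}$ sets $A$ such that
\[
w_\infty(A)\le CN^{-\beta},\qquad\diam A\le C\big(N^{-1}+N^{-\beta-1/2}\big).
\]
\end{proposition}
\begin{proof}
Put $\tau:=T/N$, $t_l:=l\tau$ and $I_l:=[t_{l-1},t_l)$. Let $\Gamma_l$ be the absolutely convex hull of $K_{t_l}$. It is a symmetric convex body in the space $E_l:=\spn K_{t_l}$, which has dimension at most $\ell$. By comparison of volumes there is a set $\mathcal Q_l$ of at most $5^\ell$ points with $2\Gamma_l\subset\mathcal Q_l+\Gamma_l$. By \eqref{vHolder}, each point of $\Gamma_{l-1}$ is within $C\tau^\beta$ of $\Gamma_l$.

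Given $u\in\Uad$, let
\[
m_l:=\frac1\tau\int_{I_l}v(t_l,u(\sigma))\,d\sigma\in\Gamma_l .
\]
Start from $e_0:=0$. Once $e_{l-1}\in\Gamma_{l-1}$ is known, choose $e_l'\in\Gamma_l$ with $\|e_{l-1}-e_l'\|\le C\tau^\beta$. Then write
\[
e_l'+m_l=q_l+e_l,\qquad q_l\in\mathcal Q_l,\quad e_l\in\Gamma_l .
\]
For $\sigma\in I_l$ define
\[
\rho(\sigma):=v(\sigma,u(\sigma))-v(t_l,u(\sigma))+e_{l-1}-e_l'.
\]
This vector has norm at most $C\tau^\beta$. It belongs to $E'(\sigma):=\spn K_\sigma+E_{l-1}+E_l$, a space of dimension at most $3\ell$ that does not depend on $u$. Telescoping gives, for $t\in[t_l,t_{l+1}]$,
\begin{equation}\label{telescoping}
\int_0^tv(\sigma,u(\sigma))\,d\sigma=\tau\sum_{i\le l}q_i+\tau e_l+\int_0^{t_l}\rho\,d\sigma+\int_{t_l}^tv(\sigma,u(\sigma))\,d\sigma .
\end{equation}

Sort the controls into at most $5^{\ell N}$ classes according to $(q_1,\dots,q_N)$. Within a class, the first term on the right of \eqref{telescoping} is fixed. The second and fourth terms range over sets of width and diameter at most $C\tau$. The third ranges over a set of width at most $C\tau^\beta$, by Lemma \ref{integral} and \eqref{ballwidth}. This proves the bound on the width.

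Finally, let the columns of $B'(\sigma)$ be a measurable orthonormal basis of $E'(\sigma)$, completed with zeros. Such a basis is obtained from Lemma \ref{factor} by the Gram--Schmidt process. The paths $t\mapsto\int_0^t\rho$ belong to $C\tau^\beta Y^{B'}$, and $B'$ satisfies \eqref{Bcond} with $\kappa=0$ and $P=0$. By Proposition \ref{linear}\,i), each class splits into $e^{CN}$ subclasses on which these paths vary by at most $C\tau^\beta N^{-1/2}$. This gives the bound on the diameter.
\end{proof}

\subsection{The compactness estimate}

\begin{theorem}[Quantitative compactness]\label{upper}
Assume {\bf (H)}, {\bf (C)}, ${\bf (H}_u{\bf )}$, ${\bf (T}_\beta{\bf )}$ and ${\bf (P}_d{\bf )}$, and let $p$ be given by \eqref{exponents}. Then, for all $t\in[0,T]$ and $0<\eps\le1/2$,
\[
\cH(\cX(t),\eps)\le C\eps^{-p},\qquad
\cH(S,\eps)\le\begin{cases}C\eps^{-\max\{1,p\}},&(\beta,d)\ne(0,1),\\ C\eps^{-1}\log(1/\eps),&(\beta,d)=(0,1).\end{cases}
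\]
\end{theorem}
\begin{proof}
The estimates for $Y_y$ below are first obtained along a geometric sequence of scales, and they are uniform in $y$. By monotonicity and \eqref{Ybounded} they extend to all positive scales, as Proposition \ref{reduction} requires.

{\em Reachable sets.} If $\kappa=0$, use $w_\infty(S)\le C$ and Sudakov's inequality, Theorem \ref{gauss}(a). If $\kappa>0$, we have $\cH_w(Y_y,\eta)\le C\eta^{-1/\kappa}$. For $\kappa<1$ this follows from Lemma \ref{factor} and Proposition \ref{linear}\,ii). For $\kappa=1$ we have $\beta=1$, and it follows from Proposition \ref{feedback}. Proposition \ref{reduction} gives the same bound for $S$. Applying Sudakov's inequality to the section of each piece at time $t$, we find
\[
\cH(\cX(t),\eps)\le C\eta^{-1/\kappa}+C\eta^2\eps^{-2}.
\]
For $\eta=\eps^{\kappa p}$, both terms equal $C\eps^{-p}$.

{\em Trajectories.} Lemma \ref{factor} and Proposition \ref{linear}\,i) give
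\[
\cH(Y_y,\eps)\le\begin{cases}C\eps^{-p},&\kappa<1/2,\\ C\eps^{-1}\log(2+1/\eps),&\kappa=1/2,\\ C\eps^{-1},&\kappa>1/2.\end{cases}
\]
The value $\kappa=1/2$ occurs only if $(\beta,d)=(0,1)$, or if $\beta=1/2$ and $d\ge2$. In the second case Proposition \ref{feedback} gives $\cH(Y_y,\eps)\le C\eps^{-1}$. Proposition \ref{reduction} transfers all these bounds to $S$.
\end{proof}

\begin{remark}
The case $(\beta,d)=(0,\infty)$ shows that, under {\bf (H)}, {\bf (C)} and ${\bf (H}_u{\bf )}$, the set $S$ is relatively compact without the hypotheses ${\bf (H}_\mu{\bf )}$ or {\bf (K)} of \cite{APS}. The estimate is then uniform over all parameter spaces and all bounded sets of initial data in $X$. Note also that {\bf (C)} and ${\bf (H}_u{\bf )}$ enter only through Lemma \ref{dimension}. The theorem therefore covers control-affine systems whether or not $U(t)$ is convex.
\end{remark}

\section{Optimality of the Estimates}\label{sec.lower}

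This section shows that no bound in Theorem \ref{upper} can be improved. We take $\Omega=[0,1]^D$ with Lebesgue measure, $d\in\{D,\infty\}$ and $\beta\in[0,1]$. By a {\em model ensemble} we mean a scalar system
\begin{equation}\label{model}
\dot x(t,\omega)=u(t)\,r(t,\omega),\qquad x(0,\omega)=0,\qquad|u(t)|\le1,\qquad t\in[0,1],
\end{equation}
whose kernel $r$ is measurable in $t$, is continuous in $\omega$, and satisfies
\begin{equation}\label{kernel}
\begin{gathered}
|r|\le C,\qquad|r(t,\omega)-r(t',\omega)|\le C|t-t'|^\beta\quad\text{if }\beta>0,\\
\int_0^1|r(t,\omega)-r(t,\omega')|\,dt\le C|\omega-\omega'|\quad\text{if }d=D.
\end{gathered}
\end{equation}
Here and below, $C$ and $c_*$ are positive constants depending only on $D$ and $\beta$, unless stated otherwise. Once $u$ is truncated outside $[-1,1]$, a model ensemble satisfies all the hypotheses of Theorem \ref{upper}, with $\alpha=1$ and with uniform constants.

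\subsection{Lower bounds}

We need a standard form of Kashin's theorem \cite{Kashin}. A proof is included in Appendix \ref{app.lemmas}.

\begin{lemma}\label{signs}
There is an integer $C_0$ with the following property. For each $M\ge1$ there are signs $\epsilon_{il}=\pm1$, with $i\le M$ and $l\le C_0M$, such that
\[
\frac1{C_0M}\sum_l\Big|\sum_ia_i\epsilon_{il}\Big|\ge\frac{|a|}3\qquad\text{for all }a\in\R^M .
\]
\end{lemma}

Let $\cB_j$, $j\ge0$, be the families of wavelets described in Theorem \ref{wavelets}. The next lemma steers all the coefficients of one level independently, using one scalar control.

\begin{lemma}\label{block}
For each $j\ge0$ there is a model ensemble whose kernel $r_j$ vanishes at $t=0$ and $t=1$, and for which
\[
\cX(1)\supset\Big\{\sum_{b\in\cB_j}a_b\,b:\ |a_b|\le c_*2^{-jD/p}\Big\}.
\]
\end{lemma}
\begin{proof}
Put $M:=2^{jD}$. After adding zero functions, we list $\cB_j$ as $b_1,\dots,b_{C_1M}$, where the integer $C_1$ does not depend on $j$. Let $q$ be the least power of two with
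\[
q\ge\max\{1,M^{1/d-\beta}\}=M^{2(\kappa-\beta)}.
\]
Then $q\le2^j$, so $q$ divides $M$. Split the indices into $q$ groups of size $M':=C_1M/q$. Assign to each group its own subinterval of $[0,1]$, of length $1/q$.

Divide each subinterval into $C_0M'$ equal pieces, and use the signs of Lemma \ref{signs} for $M'$. For an index $i$ of the group, let $e_i$ equal $\epsilon_{il}$ times the tent function of height one on the $l$-th piece. Let $e_i$ vanish outside the subinterval. Then $|e_i|\le1$, and $e_i$ is $CM$-Lipschitz. Define
\[
r_j(t,\omega):=M^{-\beta}\sum_ie_i(t)\,b_i(\omega).
\]
By Theorem \ref{wavelets}(a), this kernel is bounded by $C$, and
\[
|r_j(t,\omega)-r_j(t',\omega)|\le CM^{-\beta}\min\{1,M|t-t'|\}\le C|t-t'|^\beta .
\]
If $d=D$, then also
\[
\int_0^1|r_j(t,\omega)-r_j(t,\omega')|\,dt\le CM^{-\beta}q^{-1}2^j|\omega-\omega'|\le C|\omega-\omega'|.
\]
Thus \eqref{kernel} holds.

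Within one group, Lemma \ref{signs} gives $\int|\sum_ia_ie_i|\,dt\ge|a|/(6q)$. The left side is the support function of the compact convex set $\{(\int ue_i\,dt)_i:|u|\le1\}$. This set therefore contains the ball of radius $1/(6q)$, and hence the cube of half-side $1/(6q\sqrt{M'})$. Different groups act at disjoint times, and
\[
x_u(1)=M^{-\beta}\sum_i\Big(\int_0^1ue_i\,dt\Big)b_i .
\]
So all the coefficients can be prescribed independently, up to the size
\[
\frac{M^{-\beta}}{6\sqrt{C_1qM}}\ge c_*M^{-1/2-\kappa}=c_*M^{-1/p}.\qedhere
\]
\end{proof}

\begin{theorem}[Sharpness]\label{lower}
Let $\Omega=[0,1]^D$, $d\in\{D,\infty\}$ and $\beta\in[0,1]$. For every sufficiently small $\eps$, each of the following inequalities holds for some model ensemble, which may depend on $\eps$:
\begin{itemize}
\item[i)] $\cH(\cX(1),\eps)\ge c_*\eps^{-p}$;
\item[ii)] $\cH(S,\eps)\ge c_*\eps^{-\max\{1,p\}}$;
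\item[iii)] $\cH(S,\eps)\ge c_*\eps^{-1}\log(1/\eps)$, provided that $(\beta,d)=(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
i) Let $M=2^{jD}$ with $j$ large. In Lemma \ref{block}, use the coefficients $\pm c_*M^{-1/p}$ on the orthogonal subfamily of Theorem \ref{wavelets}(b), and zero elsewhere. Theorem \ref{packing}(a) gives $e^{c_*M}$ reachable states at mutual distance at least $c_*M^{-1/p}$. Choose the largest $j$ for which this distance exceeds $\eps$.

ii) For $p\ge1$ this follows from i). For $p<1$ take $r\equiv1$. The controls equal to $\pm1$ on each of $N$ equal intervals give $2^N$ trajectories at mutual distance at least $2/N$.

iii) We first bound from below the entropy of the functions
\[
\mathcal Va(t,\omega):=\int_0^t\!\!\int_0^\omega a(\sigma,\xi)\,d\xi\,d\sigma,\qquad|a|\le1.
\]
This bound is known from the theory of bounded mixed derivatives \cite[Chapter 6]{DTU}, and we include a short proof. The functions
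\[
\psi_{ij}(\sigma,\xi):=2\cos\big((i-\tfrac12)\pi\sigma\big)\cos\big((j-\tfrac12)\pi\xi\big),\qquad i,j\ge1,
\]
form an orthonormal basis of $L^2([0,1]^2)$. Their images under $\mathcal V$ are orthogonal and have norms at least $(\pi^2ij)^{-1}$. Given an integer $N\ge2$, the number $M$ of pairs with $ij\le N$ is at least $\frac12N\log N$. The set
\[
A:=\{(\langle a,\psi_{ij}\rangle)_{ij\le N}:|a|\le1\}
\]
lies in the unit ball of $\R^M$. Since $\sum\psi_{ij}^2\le4M$, with independent standard Gaussian variables $\gamma_{ij}$ we have
\[
w(A)=\E\Big\|\sum\gamma_{ij}\psi_{ij}\Big\|_{L^1}=\sqrt{\frac2\pi}\int\Big(\sum\psi_{ij}^2\Big)^{1/2}\ge\sqrt{\frac M{2\pi}} .
\]
If $A'$ is a maximal $\frac15$-separated subset of $A$, then $w(A)\le\sqrt{2\log\#A'}+\frac15\sqrt M$. It follows that $\log\#A'\ge M/60$. We thus obtain a finite family of at least $e^{M/60}$ functions $a$ whose images $\mathcal Va$ are at mutual distance at least $c_*/N$ in $L^2([0,1]^2)$. By approximation we may take these functions continuous, still with $|a|\le1$.

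It remains to generate the images with a control of one variable. Let $\chi(z):=\max\{0,\min\{1,z\}\}$, and let $\{z\}$ denote the fractional part of $z$. For an integer $R\ge1$ put
\[
r(t,\omega):=\chi\big(R(\omega-\{Rt\})\big),\qquad u(t):=a(t,\{Rt\}).
\]
The variable $\{Rt\}$ is uniformly distributed on $[0,1]$, and $\chi$ has total variation one. Therefore $\int_0^1|r(t,\omega)-r(t,\omega')|\,dt\le|\omega-\omega'|$, and $r$ defines a model ensemble for every $R$. The interval $[l/R,(l+1)/R]$ contributes to $x_u$ the amount
\[
\frac1R\int_0^1a\Big(\frac{l+\xi}R,\xi\Big)\chi(R(\omega-\xi))\,d\xi .
\]
Summing over $l$, we see that $x_u\to\mathcal Va$ uniformly as $R\to\infty$. The norm of $C([0,1];X)$ dominates that of $L^2([0,1]^2)$. Hence $\cH(S,c_*/N)\ge c_*N\log N$ for large $R$, and iii) follows.
\end{proof}

\subsection{Exact reachability of H\"older targets}

Placing the kernels $r_j$ one after another gives a single system whose reachable set is as large as the entropy bound permits, in the scale of the H\"older spaces $C^s=C^s([0,1]^D)$. Part i) below uses the entropy comparison of \cite{Shirikyan}.

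\begin{theorem}[Reachability threshold]\label{threshold}
Let $\Omega=[0,1]^D$ with Lebesgue measure, $d\in\{D,\infty\}$ and $\beta\in[0,1]$.
\begin{itemize}
\item[i)] Let $0<s<D/p$. For any system satisfying the hypotheses of Theorem \ref{upper}, the functions in $C^s$ that are the first component of a state in $\bigcup_{t\le T}\cX(t)$ form a nowhere dense subset of $C^s$.
\item[ii)] There is one model ensemble for which $\cX(1)$ contains a ball of $C^s$ centered at $0$, for every $s>D/p$. For this ensemble and all small $\eps$,
\[
\cH(\cX(1),\eps)\ge c_*\eps^{-p}\big(\log(1/\eps)\big)^{-4p}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
i) Trajectories are uniformly Lipschitz in time. Applying Theorem \ref{upper} at $O(1/\eps)$ equally spaced times shows that $\bigcup_t\cX(t)$ has entropy $O(\eps^{-p})$. The same is true of the $L^2$-closure of its set of first components. If the assertion failed, this closure would contain a ball of $C^s$. By Theorem \ref{packing}(b), its entropy would then be at least a multiple of $\eps^{-D/s}$. This is impossible because $D/s>p$.

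ii) Put $\lambda_j:=\frac12(j+1)^{-2}$, and place consecutive intervals $[t_j,t_j+\lambda_j]$, $j\ge0$, in $[0,1]$. On the $j$-th interval define
\[
r(t,\omega):=\lambda_j\,r_j\big((t-t_j)/\lambda_j,\omega\big),
\]
and let $r=0$ elsewhere. The kernel vanishes at the endpoints of these intervals. Since $\lambda_j^{1-\beta}\le1$ and $\sum\lambda_j^2\le1$, it satisfies \eqref{kernel}. The control can be chosen separately on each interval, so $\cX(1)$ contains every sum
\[
\sum_{j\ge0}\sum_{b\in\cB_j}a_b\,b\qquad\text{with }|a_b|\le c_*\lambda_j^22^{-jD/p}\text{ for }b\in\cB_j .
\]
For $D/p<s\le2D$, Theorem \ref{wavelets}(c) shows that these sums include a ball of $C^s$. This range of $s$ is nonempty because $D/p\le3D/2$, and larger values of $s$ follow by inclusion. Finally, arguing as in Theorem \ref{lower}\,i), for all large $j$ we have
\[
\cH\big(\cX(1),c_*\lambda_j^22^{-jD/p}\big)\ge c_*2^{jD}.
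\]
This gives the last assertion.
\end{proof}

\begin{remark}
For $\beta=1$, the kernels in Lemma \ref{block} and Theorem \ref{threshold}\,ii) are uniformly Lipschitz in $(t,\omega)$. Extend them by zero in $t$, and consider $\dot x_1=u\,r(x_2,\omega)$, $\dot x_2=1$. These systems are autonomous and have Lipschitz data. Thus the order $\eps^{-2/3}$ and the threshold $3D/2$ are also sharp among autonomous systems.
\end{remark}

\subsection{The role of the hypotheses}

We end by showing that neither ${\bf (H}_u{\bf )}$ nor {\bf (C)} can be deleted from Theorem \ref{upper}. In both examples $T=n=1$, $\varphi=0$, and $f$ depends only on $(u,\omega)$.

\begin{proposition}\label{necessity}
\leavevmode
\begin{itemize}
\item[i)] Every nonempty compact convex set $\cK\subset C([0,1]^D)$ equals $\cX(1)$ for a system with $m=1$ that satisfies {\bf (H)}, {\bf (C)} and ${\bf (T}_1{\bf )}$. One such system also satisfies ${\bf (P}_D{\bf )}$ and has $\cH(\cX(1),\eps)\ge c_*\eps^{-D}$ for all small $\eps$.
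\item[ii)] Let $m\ge1$. For every small $\eps$ there is a system satisfying {\bf (H)}, ${\bf (T}_1{\bf )}$ and ${\bf (H}_u{\bf )}$ with $\alpha=1$, such that $\cH(\cX(1),\eps)\ge c_*\eps^{-2m/(m+2)}$. All constants depend only on $m$.
\end{itemize}
\end{proposition}
\begin{proof}
i) By the Alexandroff--Hausdorff theorem there is a continuous map $\Gamma$ from the Cantor set onto $\cK$. Extend it affinely across the gaps, and by constants outside $[0,1]$. By convexity its range is still $\cK$. Take $U=[0,1]$ and $f(u,\omega):=\Gamma(u)(\omega)$. Then $F\equiv\cK$. Since $\cK$ is compact and convex, $\cX(1)=\cK$. For the second assertion, let $\cK$ consist of the $1$-Lipschitz functions bounded by $1$, and use Theorem \ref{packing}(b).

ii) Let $\Omega=[0,1]$, and divide $U=[0,1]^m$ into $M=R^m$ equal cubes. Let $\chi_i$ be a $2R$-Lipschitz function with values in $[0,1]$ that equals one at the center of the $i$-th cube and vanishes outside its interior. Define
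\[
f(u,\omega):=\frac1R\sum_{i=1}^M\chi_i(u)\,\sqrt2\sin(i\pi\omega).
\]
This function is bounded and Lipschitz in $u$, uniformly in $R$. On the $i$-th of $M$ equal time intervals, let the control be either the $i$-th center or $0$. In this way we reach $(RM)^{-1}\sum_{i\in A}\sqrt2\sin(i\pi\omega)$ for every $A\subset\{1,\dots,M\}$. By Theorem \ref{packing}(a), at least $e^{M/8}$ of these states are at mutual distance at least $\frac12M^{-1/2-1/m}$. It remains to choose $R$ in terms of $\eps$.
\end{proof}

Part i) shows that the hypotheses of \cite[Theorem 3.6]{APS} alone imply no rate of compactness. For Lipschitz data they imply nothing better than the entropy of a Lipschitz ball. In part ii) the exponent exceeds $2/3$ as soon as $m\ge2$, and it tends to $2$ as $m\to\infty$. The gain from regularity in time therefore depends on convexity.

\appendix

\section{Gaussian Inequalities and Covering Results}

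In the following theorem, parts (a) and (b) are due to Sudakov and Talagrand; see \cite[Chapter 2]{Talagrand}. Part (c) consists of the Cameron--Martin shift inequality and Anderson's inequality; see \cite{Bogachev,KL}. Part (d) is Royen's theorem \cite{Royen}. It extends from finite dimension because a closed symmetric convex set in a separable Banach space is a countable intersection of symmetric slabs.

\begin{theorem}\label{gauss}
There is an absolute constant $C$ for which the following hold.
\begin{itemize}
\item[(a)] For $A\subset X$ and $\eps>0$, one has $\cH(A,\eps)\le Cw(A)^2/\eps^2$.
\item[(b)] Let $A\subset X$ be finite. Suppose that real random variables $(\xi_x)_{x\in A}$ satisfy $\Prob(|\xi_x-\xi_{x'}|>\lambda\|x-x'\|)\le2e^{-\lambda^2/K^2}$ for all $x,x'\in A$ and $\lambda>0$. Then $\E\max_{x,x'}|\xi_x-\xi_{x'}|\le CKw(A)$.
\end{itemize}
Let $Z$ be a centered Gaussian vector in a separable Banach space, and let $\cK,\cK'$ be closed symmetric convex sets.
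\begin{itemize}
\item[(c)] If $z$ has Cameron--Martin norm at most $\lambda$, then $\Prob(Z\in z+\cK)\ge e^{-\lambda^2/2}\,\Prob(Z\in\cK)$. For every $z$, one has $\Prob(Z\in z+\cK)\le\Prob(Z\in\cK)$.
\item[(d)] $\Prob(Z\in\cK\cap\cK')\ge\Prob(Z\in\cK)\,\Prob(Z\in\cK')$.
\end{itemize}
\end{theorem}

Next we recall the Gilbert--Varshamov bound and the classical entropy of H\"older balls. The upper bound in (b) is in \cite{KT}. The lower bound follows by applying (a) to disjoint smooth bumps of width $h$ and height $h^s$.

\begin{theorem}\label{packing}
\leavevmode
\begin{itemize}
\item[(a)] There are at least $e^{M/8}$ vectors in $\{\pm1\}^M$, any two of which differ in at least $M/4$ coordinates.
\item[(b)] For $s>0$, the entropy in $L^2$ of a ball of $C^s([0,1]^D)$ has the order $\eps^{-D/s}$. The same holds for a ball of Lipschitz functions, with $s=1$.
\end{itemize}
\end{theorem}

Finally, fix a compactly supported orthonormal wavelet basis of $L^2(\R^D)$ of regularity greater than $2D+1$. Let $\cB_j$ consist of the wavelets of level $j$ whose supports meet the cube, multiplied by $2^{-jD/2}$ and restricted to the cube. The scaling functions are included in $\cB_0$. The following properties are standard \cite{Meyer}. For (c), one first extends the function to $\R^D$.

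\begin{theorem}\label{wavelets}
\leavevmode
\begin{itemize}
\item[(a)] One has $\#\cB_j\le C2^{jD}$, $\sum_{b\in\cB_j}|b|\le C$, and $\sum_{b\in\cB_j}|b(\omega)-b(\omega')|\le C2^j|\omega-\omega'|$.
\item[(b)] For large $j$, at least $c_*2^{jD}$ elements of $\cB_j$ are pairwise orthogonal on the cube and have $\|b\|^2=2^{-jD}$.
\item[(c)] For $0<s\le2D$, each $\psi\in C^s([0,1]^D)$ is a uniformly convergent sum $\sum_j\sum_{b\in\cB_j}a_b\,b$, with $|a_b|\le C_s2^{-js}\|\psi\|_{C^s}$ for $b\in\cB_j$.
\end{itemize}
\end{theorem}

\section{Proofs of Lemmas \ref{smallball} and \ref{signs}}\label{app.lemmas}

\begin{proof}[Proof of Lemma \ref{smallball}]
Put $Z(t):=\int_0^tB\,dW$ and $r:=\delta/4$. Divide $[0,T]$ into $q\le1+2V/r^2$ intervals $[t_{l-1},t_l]$, on each of which $\int\|B\|_2^2\le r^2/2$. Let $\Gamma$ be the set of continuous paths $z$ in the given space such that $z(0)=0$ and $\|z(t)-z(t_{l-1})\|\le r$ on every such interval. By Doob's inequality and the independence of increments, $\Prob(Z\in\Gamma)\ge2^{-q}$.

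Suppose that $z\in\Gamma$ and that $z(t_{l-1})$ lies in a given ball of radius $r$. Then $z$ stays in the concentric ball of radius $2r$ until time $t_l$. In particular, $z(t_l)$ lies in one of $5^M$ balls of radius $r$ that cover the larger ball. By induction, $\Gamma$ is covered by $5^{Mq}$ sets of diameter at most $4r=\delta$. Some ball of radius $\delta$ in the path space therefore has probability at least $(2\cdot5^M)^{-q}$. By Anderson's inequality, so does the ball centered at $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signs}]
Choose the signs independently and uniformly, and denote the left side of the asserted inequality by $\nu(a)$. Fix a unit vector $a$. The variables $|\sum_ia_i\epsilon_{il}|$ are independent and subgaussian, with an absolute constant. By Khintchine's inequality their common mean lies in $[3^{-1/2},1]$. Hence $\frac12\le\nu(a)\le\frac32$ outside an event of probability at most $2e^{-c_0C_0M}$, where $c_0>0$ is absolute.

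The unit sphere has a $\frac1{10}$-net with at most $21^M$ points. If $C_0$ is large, some choice of signs satisfies both bounds on the whole net. Since $\nu$ is a seminorm, its maximum on the sphere is then at most $\frac32\cdot\frac{10}9=\frac53$. Its minimum is therefore at least $\frac12-\frac1{10}\cdot\frac53=\frac13$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} M.~S. Aronna, J.~M. Machado, and O. Sierra Fonseca. Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831, 2026.

\bibitem{APS} M.~S. Aronna, M. Palladino, and O. Sierra. Dynamic programming principle and Hamilton-Jacobi-Bellman equation for optimal control problems with uncertainty. arXiv:2407.13045, 2024.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden, and M. Slemrod. Controllability for distributed bilinear systems. {\em SIAM J. Control Optim.}, 20:575--597, 1982.

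\bibitem{Bogachev} V.~I. Bogachev. {\em Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{CHK} B. Carl, S. Heinrich, and T. K\"uhn. $s$-Numbers of integral operators with H\"older continuous kernels over metric compacta. {\em J. Funct. Anal.}, 81:54--73, 1988.

\bibitem{DD} I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. {\em Ann. of Math.}, 158:679--710, 2003.

\bibitem{DTU} D. D\~ung, V. Temlyakov, and T. Ullrich. {\em Hyperbolic Cross Approximation}. Birkh\"auser, 2018.

\bibitem{EMW} W. E, C. Ma, and L. Wu. The Barron space and the flow-induced function spaces for neural network models. {\em Constr. Approx.}, 55:369--406, 2022.

\bibitem{Kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. {\em Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.

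\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-Entropy and $\eps$-capacity of sets in function spaces. {\em Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{KL} J. Kuelbs and W.~V. Li. Metric entropy and the small ball problem for Gaussian measures. {\em J. Funct. Anal.}, 116:133--157, 1993.

\bibitem{MM} O. Melnikov and J. Milz. Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems. arXiv:2407.18182, 2024.

\bibitem{Meyer} Y. Meyer. {\em Wavelets and Operators}. Cambridge University Press, 1992.

\bibitem{NN} V. Nersesyan and H. Nersisyan. Global exact controllability in infinite time of Schr\"odinger equation. arXiv:1006.2602, 2010.

\bibitem{Royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\em Far East J. Theor. Stat.}, 48:139--145, 2014.

\bibitem{Shirikyan} A. Shirikyan. Euler equations are not exactly controllable by a finite-dimensional external force. {\em Phys. D}, 237:1317--1323, 2008.

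\bibitem{SX} J.~W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.

\bibitem{Talagrand} M. Talagrand. {\em Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\end{thebibliography}

\end{document}
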